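\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{The Sample Complexity of the Constructive Chernoff Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $0<c<c+t<1$. Suppose that the average of $n$ random variables with values
in $[0,1]$ reaches $c+t$ with probability at least $\alpha$, where $\alpha$
exceeds the Chernoff bound $B$ for mean $c$. Then some set $S$ of the
variables has a product moment larger than $c^{|S|}$. For $\alpha>2B$,
\cite{ik2010} and \cite{ms2019} find such a set from samples in time
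$\mathrm{poly}(\alpha^{-1/(ct)},n)$. We ask what the large exponent pays for.

We show that it pays only for confidence. An expected number of at most
$1/\alpha$ samples suffices to find a set with probability $1-B/\alpha$.
However, this probability cannot be amplified cheaply. If $c$, $t$, and the
ratio $\alpha/B>1$ are fixed and $n\to\infty$, then
$\alpha^{-(1+\gamma)/2+o(1)}$ samples are necessary and sufficient for success
probability $1-o(1)$. Here,
$\gamma=t\ln(1/c)/\big((1-c)D(c+t\,\|\,c)\big)$, which is of order $1/t$ for
fixed $c$ and small $t$.
\end{abstract}

\section{Introduction}

A \emph{concentration bound} can be read in two directions. Usually, one knows
that certain random variables are nearly independent and concludes that their
sum is rarely large. For the bounds of \cite{chernoff1952} and
\cite{hoeffding1963}, it is enough to control the \emph{product moments}
$\IE[\prod_{i\in S}X_i]$, and a substantial theory rests on this fact; see,
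e.g., \cite{sss1995}, \cite{ps1997}, \cite{ll2014}, \cite{hh2015}, or the
recent work of \cite{ssv2026}. In the other direction, a sum that is large too
often guarantees a \emph{witness}, that is, a set $S$ whose product moment is
too large.

\cite{ik2010} turned the second reading into an algorithm for Boolean
variables, and \cite{ms2019} extended it to variables with values in $[0,1]$.
The algorithm guesses sets at random and checks them by sampling. If the
average exceeds $c$ by $t$ with probability $\alpha$, and $\alpha$ is more than
twice the Chernoff bound, it finds a witness with probability $1-o(1)$ in time
$\mathrm{poly}(\alpha^{-1/(ct)},n)$. This is far more than the roughly
$1/\alpha$ samples that it takes to observe the deviation. We know of no
better algorithm for this task and of no earlier lower bound.

We show that the task hides two problems of very different difficulty.
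\emph{Finding} a witness is no harder than observing the deviation: a random
subset of a single deviating sample will do, and its error probability is at
most the Chernoff bound divided by $\alpha$. \emph{Reducing the error} is hard,
and when $\alpha$ is a fixed multiple of the Chernoff bound, we determine the
exact exponent of its cost for all fixed $c$ and $t$. For example, let
$c=1/2$ and $t=1/100$, and let $\alpha$ be $100$ times the Chernoff bound.
Then, $1/\alpha$ samples in expectation give a witness with probability $0.99$,
whereas success probability $1-o(1)$ requires more than $\alpha^{-35}$ samples.
On the exponential scale, the optimal number is the geometric mean of the cost
of observing the deviation and the cost of checking one set of the critical
size. The optimal algorithm thus becomes almost sure of its answer with far
fewer samples than such a check would take.

\section{A One-Sample Impagliazzo-Kabanets Theorem}

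Throughout, let $[n]:=\{1,\dots,n\}$, let $0<c<q<1$, and put $t:=q-c$. We write
\[
D:=D(q\,\|\,c)=q\ln\frac qc+(1-q)\ln\frac{1-q}{1-c}
\qquad\text{and}\qquad B:=e^{-Dn}.
\]
For $[0,1]$-valued random variables $X_1,\dots,X_n$, set
$X:=\sum_{i=1}^nX_i$ and $f(S):=\IE[\prod_{i\in S}X_i]$. A set $S\subseteq[n]$
is a \emph{witness} if $f(S)>c^{|S|}$, and $f(S)-c^{|S|}$ is its \emph{margin}.
The distribution of $(X_1,\dots,X_n)$ is \emph{$\alpha$-deviating} if
$\IP(X\ge qn)\ge\alpha$. For $\alpha>B$, such a distribution has a witness
\citep[Theorem~2.1]{ms2019}.

An algorithm knows the numerical parameters and receives independent samples
from the distribution. A \emph{tail sample} is a sample with $X\ge qn$.
Operations on real numbers and tosses of biased coins have unit cost.

\begin{theorem}\label{thm:one}
Let $\alpha,\delta\in(0,1]$ satisfy $\alpha\delta\ge B$. There is a randomized
algorithm that, for every $\alpha$-deviating distribution, waits for one tail
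sample and then outputs in time $O(n)$ a set $\cI$ with
\[
\IP\big(f(\cI)\le c^{|\cI|}\big)\le\delta
\qquad\text{and}\qquad
\IP\big(f(\cI)\le c^{|\cI|}+(\alpha\delta)^{1/(2ct)}\big)\le2\delta .
\]
In expectation, it uses at most $1/\alpha$ samples and time $O(n/\alpha)$.
\end{theorem}

Impagliazzo and Kabanets put each index into their set with the same
probability $\lambda\in[0,1)$. We let the sample decide instead. Given the tail
sample $x$, we put each $i\in[n]$ into $\cI$ independently with probability
$\lambda x_i/(1-\lambda+\lambda x_i)$. A set with a small product moment is
then unlikely to be chosen, precisely because its product moment is small. This
is an instance of the planting trick of \cite{ac2008}, which \cite{mnsz2022}
used under the same moment condition to prove the spread lemma.

\begin{lemma}\label{lem:plant}
For every $S\subseteq[n]$, we have
\[
\IP(\cI=S)\le
\frac{\lambda^{|S|}(1-\lambda)^{n-|S|}}{\alpha(1-\lambda)^{(1-q)n}}\,f(S).
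\]
\end{lemma}

\begin{proof}
As in \cite{ms2019}, we use that $1-\lambda+\lambda z\ge(1-\lambda)^{1-z}$ for
$z\in[0,1]$, which is a weighted am-gm-inequality. It gives
\begin{align*}
\IP(\cI=S)
&=\lambda^{|S|}(1-\lambda)^{n-|S|}\,
\IE\bigg[\frac{\prod_{i\in S}X_i}{\prod_{i=1}^n(1-\lambda+\lambda X_i)}
\,\bigg|\,X\ge qn\bigg]
&&\text{(definition of $\cI$)}\\
&\le\frac{\lambda^{|S|}(1-\lambda)^{n-|S|}}{(1-\lambda)^{(1-q)n}}\,
\IE\Big[\prod_{i\in S}X_i\,\Big|\,X\ge qn\Big]
&&\text{(am-gm, $X\ge qn$).}
\end{align*}
The last expectation is at most $f(S)/\alpha$, since the $X_i$ are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $w_*:=\ln(q/c)$, and choose
\[
w:=\frac{\ln(1/(\alpha\delta))}{Dn}\,w_*\in[0,w_*]
\qquad\text{and}\qquad
\lambda:=\frac{1-e^{-w}}{1-c}\in[0,1).
\]
Then, $1-\lambda+\lambda c=e^{-w}$. The function
$g(z):=z+(1-q)\ln\big((e^{-z}-c)/(1-c)\big)$ is concave on $[0,w_*]$, with
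$g(0)=0$ and $g(w_*)=D$. Hence, $ng(w)\ge\ln(1/(\alpha\delta))$. For
$\eta\ge0$, we sum Lemma~\ref{lem:plant} over all sets of margin at most
$\eta$ and obtain
\[
\IP\big(f(\cI)\le c^{|\cI|}+\eta\big)
\le\frac{e^{-wn}+\eta}{\alpha(1-\lambda)^{(1-q)n}}
=(1+\eta e^{wn})\frac{e^{-ng(w)}}{\alpha}
\le(1+\eta e^{wn})\,\delta .
\]
Taking $\eta=0$ gives the first claim. Since $w_*\le t/c$ and $D\ge2t^2$, we
have $e^{-wn}=(\alpha\delta)^{w_*/D}\ge(\alpha\delta)^{1/(2ct)}$, which gives
the second.
\end{proof}

\section{A Lower Bound for Amplification}

From now on, $c$ and $q$ are fixed and $n$ is large. Implied constants may
depend on all fixed parameters. We define
\[
\kappa:=\frac{t}{1-c}\in(0,q)
\qquad\text{and}\qquad
\gamma:=\frac{\kappa\ln(1/c)}{D}.
\]
The number $\kappa n$ is the critical set size of \cite{sss1995} and
\cite{ll2014}. To check a set of this size directly, one has to estimate a
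product moment of order $c^{\kappa n}=B^\gamma$. The next theorem says that
for a long time, more samples improve the error bound $B/\alpha$ of
Theorem~\ref{thm:one} at most polynomially.

\begin{theorem}\label{thm:lower}
There are constants $C,r\ge1$, depending only on $c$ and $q$, with the
following property. Fix $\eps>0$, and let $\alpha=KB$ with
$1\le K=e^{o(n)}$. For all large $n$, every algorithm that draws at most
$\alpha^{-(1+\gamma)/2+\eps}$ samples fails to output a witness with
probability at least $(CK)^{-r}$ on some Boolean $\alpha$-deviating
distribution.
\end{theorem}

We identify Boolean vectors with subsets of $[n]$. The hard distribution mixes
two kinds of tail samples. A \emph{decoy} is a uniformly random set of size
$\lceil qn\rceil$, and decoys are just rare enough to create no witness on
their own; compare the equality case in \cite{ll2014}. The other tail samples
come from a long hidden list. As in the birthday lower bound for uniformity
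testing \citep{gr2000}, the two kinds look alike until an entry of the list is
seen twice. We will show that no small set is a witness and that every large
set lies in only a constant number of samples. These may all be decoys.

We begin with some estimates. For $u\in[0,q)$, let
\[
\chi(u):=\int_0^u\ln\frac{1-z}{q-z}\,dz
\qquad\text{and}\qquad
\phi(u):=u\ln\frac1c-\chi(u).
\]
The function $\chi$ is strictly increasing. The derivative
$\phi'(u)=\ln\frac{q-u}{c(1-u)}$ is strictly decreasing and vanishes at
$\kappa$. Integrating, and using $q-\kappa=c(1-\kappa)$ and
$1-\kappa=(1-q)/(1-c)$, we get $\phi(\kappa)=D$. Therefore,
\[
\xi:=\chi(\kappa)=(\gamma-1)D>0,
\]
and in particular $\gamma>1$. Finally, let
$\rho_j(m):=\prod_{i=0}^{j-1}\frac{m-i}{n-i}$. For an integer $m$, this is the
probability that a uniform $m$-subset of $[n]$ contains a given $j$-set.

\begin{lemma}\label{lem:rho}
Fix $u_0<q$. Then, the following statements hold.
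\begin{enumerate}
\item[(i)] $\rho_j(m)=\Theta(e^{-\chi(j/n)n})$, uniformly for $|m-qn|\le1$ and
$0\le j\le u_0n$.
\item[(ii)] $\rho_k(qn)\ge c^k/B$ for $k=\lceil\kappa n\rceil$.
\item[(iii)] There is a constant $C_0=C_0(c,q)\ge2$ such that
$\rho_j(\lceil qn\rceil)\le C_0c^j/B$ for all $0\le j\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $m$ by $qn$ changes the logarithm of each factor of $\rho_j(m)$ by
$O(1/n)$. Moreover, $-\ln\rho_j(qn)=\sum_{i<j}\chi'(i/n)=n\chi(j/n)+O(1)$,
because $\chi'$ is monotone and bounded on $[0,u_0]$. This proves~(i). Since
$\phi'$ is positive and decreasing on $[0,\kappa)$, we have
$\ln(\rho_k(qn)/c^k)=\sum_{i<k}\phi'(i/n)\ge n\phi(\kappa)$, which is~(ii).
For $m=\lceil qn\rceil$, the sequence $\rho_j(m)/c^j$ is nonincreasing once
$j\ge(m-cn)/(1-c)=\kappa n+O(1)$. Thus, (iii) follows from (i) and $\phi\le D$.
\end{proof}

We now define the hard distribution. Let $m:=\lceil qn\rceil$,
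$\rho_j:=\rho_j(m)$, and $\theta:=1/(C_0K)$. Choose $u\in(0,\kappa)$ and then
$v\in(u,\kappa)$ such that
\begin{equation}\label{eq:uv}
\chi(u)>\max\{\xi-2\eps D,\;3\xi/4\}
\qquad\text{and}\qquad
v\ln(1/c)-\chi(u)<D.
\end{equation}
The second choice is possible because $\phi(u)<D$. Let
$L:=\lceil e^{\chi(u)n}\rceil$, and let $Z_1,\dots,Z_L$ be independent uniform
$m$-sets. Given this list, we generate a sample by first drawing a
\emph{label}:
\begin{itemize}
\item with probability $1-\alpha$, the label is ``empty'', and the sample is
$\emptyset$;
\item with probability $\theta\alpha$, the label is ``decoy'', and the sample
is a new uniform $m$-set;
\item for each $i\in[L]$, with probability $(1-\theta)\alpha/L$, the label is
$i$, and the sample is $Z_i$.
\end{itemize}
For every list, this distribution is $\alpha$-deviating. With
$\nu(S):=|\{i\in[L]\mid S\subseteq Z_i\}|$, every nonempty $S$ satisfies
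\begin{equation}\label{eq:f}
f(S)=\theta\alpha\rho_{|S|}+(1-\theta)\alpha\,\nu(S)/L,
\qquad\text{where}\quad\theta\alpha\rho_{|S|}\le c^{|S|}
\end{equation}
by Lemma~\ref{lem:rho}(iii). We call $S$ \emph{small} if $|S|\le vn$, and
\emph{large} otherwise.

\begin{lemma}\label{lem:small}
With probability $1-e^{-\Omega(n)}$ over the list, no small set is a witness.
\end{lemma}

\begin{proof}
The empty set is never a witness. For $|S|=j\ge1$, the variable $\nu(S)$ is
binomial with mean $L\rho_j$, so $\IE[e^{\nu(S)}]\le e^{2L\rho_j}$ and
$\IP(\nu(S)\ge2L\rho_j+n)\le e^{-n}$. Thus, with probability at least
$1-(2/e)^n$, all nonempty small sets satisfy
\begin{align*}
f(S)/c^{|S|}
&\le\big(2\alpha\rho_{|S|}+\alpha n/L\big)/c^{|S|}
&&\text{(by \eqref{eq:f})}\\
&\le O(K)\,e^{(\phi(v)-D)n}+Kn\,e^{(v\ln(1/c)-\chi(u)-D)n}
&&\text{(Lemma~\ref{lem:rho}(i), $|S|\le vn$)}\\
&<1
&&\text{($\phi(v)<D$, \eqref{eq:uv}, $K=e^{o(n)}$).}\qedhere
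\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the algorithm draws exactly $N$ samples, where
$N\alpha\le e^{(\xi/2-\eps D)n+o(n)}$. It suffices to bound its failure
probability for a random list.

Consider the following modified experiment. The labels are drawn as before,
but every sample whose label is not ``empty'' is a new uniform $m$-set.
Afterwards, we define $Z_i$ to be the first sample with label $i$. If there is
no such sample, we call $Z_i$ \emph{unseen} and draw it independently and
uniformly. Given any sequence of labels in which no $i\in[L]$ occurs twice, the
list and the samples have the same joint law in both experiments. A repetition
has probability at most $(N\alpha)^2/L=e^{-\Omega(n)}$, by~\eqref{eq:uv}. Up to
this error, we may work with the modified experiment. Note that there, too,
the $Z_i$ are independent and uniform.

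Let $r:=\lceil3/\xi\rceil$. A uniform $m$-set contains a given large set with
probability at most $\rho:=\rho_{\lfloor vn\rfloor}=O(e^{-\chi(v)n})$. Each of
the following events has probability $e^{-\Omega(n)}$.
\begin{itemize}
\item[$E_1$:] \emph{Some small set is a witness.} This is
Lemma~\ref{lem:small}.
\item[$E_2$:] \emph{Some large set lies in at least $r$ samples.} By
\eqref{eq:uv}, we have $N\alpha\rho\le e^{-\xi n/4}$, so the probability is at
most $2^n(N\alpha\rho)^r\le2^ne^{-3n/4}$.
\item[$E_3$:] \emph{The output is large and lies in an unseen $Z_i$.} Given
the labels, the unseen sets are independent of the output. Hence, the
probability is at most $L\rho$, and $\chi(u)<\chi(v)$.
\end{itemize}
Let $F$ be the event that the output $S$ is small or that all samples
containing it are decoys. We condition on the samples and on the coins of the
algorithm, which determine $S$ and $E_2$. The nonempty samples are then still
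decoys independently with probability $\theta$. Thus,
$\IP(F)\ge\theta^r(1-\IP(E_2))$.

Suppose that $F$ occurs, but neither $E_1$ nor $E_3$. If $S$ is small, it is
not a witness. If $S$ is large, then $\nu(S)=0$, and $S$ is not a witness
by~\eqref{eq:f}. Since $\theta=e^{-o(n)}$, the algorithm fails with probability
at least $\theta^r-e^{-\Omega(n)}\ge(2C_0K)^{-r}$.
\end{proof}

\begin{remark}
Suppose that $c<q/(1+q)$, or equivalently $q^2<\kappa$. Then, we can run the
proof with $\eps=(\gamma-1)/4$ and $u>q^2$. Two independent uniform $m$-sets
share more than $vn$ elements with probability $e^{-\Omega(n)}$, by the
hypergeometric tail bound. Hence, if $N\le\alpha^{-1-\eps'}$ for a small
$\eps'=\eps'(c,q)>0$, then with probability $1-e^{-\Omega(n)}$ no large set
lies in two samples, and $\theta^r$ improves to $\theta$. In this range, the
error bound $B/\alpha$ of Theorem~\ref{thm:one} is optimal up to a factor that
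depends only on $c$ and $q$.
\end{remark}

\section{A Matching Upper Bound}

We now show that beyond the exponent of Theorem~\ref{thm:lower}, the error
probability becomes exponentially small, even for real-valued variables.

\begin{theorem}\label{thm:upper}
Fix $K>1$ and $\eps>0$, and let $\alpha=KB$. For all large $n$, there is a
randomized algorithm that draws at most $\alpha^{-(1+\gamma)/2-\eps}$ samples
and, for every $\alpha$-deviating distribution on $[0,1]^n$, outputs with
probability $1-e^{-\Omega(n)}$ a witness of margin at least
$\alpha^{\gamma+\eps}$. Its running time is at most
$\alpha^{-\max\{(1+\gamma)/2,\,\gamma-1\}-\eps}$.
\end{theorem}

The proof compares two set sizes: the critical size $k$ and a slightly larger
size $\ell$. We work with a lower bound $R(S)$ on the ratio $f(S)/c^{|S|}$. If
$R$ has a large second moment on the $\ell$-sets, then we can detect this from
the intersections of \emph{pairs} of samples, which explains the square root.
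We then draw a set with probability roughly proportional to $R^2$, and it is
very unlikely to have a small ratio. If the second moment is small, then $R$ is
nearly a low-degree function on the $k$-sets, and it can be learned. The reason
is that passing from $\ell$ to $k$ damps the high degrees with an exponent that
is linear in $s\approx(\ell-k)/n$, whereas the change of normalization costs
only an exponent that is quadratic in $s$, since $\phi'(\kappa)=0$. The first
case adapts the collision statistic of \cite{gr2000}, and the second one adapts
the low-degree algorithm of \cite{lmn1993}.

We need two known tools, whose short proofs we include. The first is the
dependent rounding of \cite{srinivasan2001}.

\begin{lemma}\label{lem:round}
Given $x\in[0,1]^n$ with $\sum_ix_i\ge qn$, one can draw in time $O(n)$ a
random set $Y\subseteq[n]$ such that
$|Y|\in\{\lfloor qn\rfloor,\lceil qn\rceil\}$, $\IE[|Y|]=qn$, and
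$\IP(S\subseteq Y)\le\prod_{i\in S}x_i$ for all $S\subseteq[n]$.
\end{lemma}

\begin{proof}
Scale $x$ down so that its sum is $qn$. As long as two coordinates are
fractional, replace them by $x_i+\zeta$ and $x_j-\zeta$, where $\zeta$ has mean
zero and takes the two extreme values that keep both in $[0,1]$. This preserves
the sum, makes a coordinate integral, and does not increase any product
$\prod_{i\in S}x_i$ in expectation. If one fractional coordinate remains, round
it without bias. Let $Y$ be the support of the result.
\end{proof}

Let $\cF_j$ be the space of real functions on the $j$-subsets of $[n]$. Means,
inner products, the $2$-norm $\|\cdot\|$, and the $1$-norm $\|\cdot\|_1$ refer
to the uniform probability measure. For $k<\ell$, let $A:\cF_\ell\to\cF_k$ be
the operator that averages over all supersets of size $\ell$. It preserves
means and does not increase norms. The second tool comes from the classical
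calculus of up and down operators; see, e.g., \citet[Chapter~4]{stanley2013}.

\begin{lemma}\label{lem:slice}
For $0\le d\le k<\ell<n$, there is an orthogonal projection $\Pi$ on $\cF_k$
such that
\begin{enumerate}
\item[(i)] $\|\Pi h\|^2\le\|h\|_1^2\sum_{j\le d}\binom nj$, for all
$h\in\cF_k$;
\item[(ii)] $\|(I-\Pi)AG\|^2\le e^{-(d+1)(\ell-k)/n}\|G\|^2$, for all
$G\in\cF_\ell$;
\item[(iii)] if $h$ is the indicator function of the $k$-subsets of a given set
$y$, then any value of $\Pi h$ can be computed in time $\mathrm{poly}(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $U:\cF_i\to\cF_{i+1}$ by $(Uh)(T):=\sum_{a\in T}h(T\setminus\{a\})$,
and let $U^\top$ be its matrix transpose, with $U^\top=0$ on $\cF_0$. On
$\cF_i$, we have $U^\top U-UU^\top=(n-2i)I$. Let $W_{i,i}$ be the kernel of
$U^\top$ in $\cF_i$, and let $W_{i,j}:=UW_{i-1,j}$ for $j<i$. By induction on
$i$, the commutation relation shows that $U^\top U$ acts on $W_{i,j}$ as the
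scalar
\[
\mu_{i,j}:=(i+1-j)(n-i-j).
\]
Consequently, $U$ preserves orthogonality between these spaces. Since $W_{i,i}$
is the orthogonal complement of the image of $U$, it follows that $\cF_i$ is
the orthogonal sum of $W_{i,0},\dots,W_{i,i}$. Each $W_{i,j}$ is invariant
under permutations of $[n]$ and has dimension at most $\binom nj$. Let $\Pi$
project onto the sum of the $W_{k,j}$ with $j\le d$.

For (i), let $e_S$ be $\binom nk$ times the indicator function of the single
set $S$. By symmetry, the matrix of $\Pi$ has a constant diagonal, so
$\|\Pi e_S\|^2=\operatorname{tr}\Pi\le\sum_{j\le d}\binom nj$. Since $h$ is the
average of the functions $h(S)e_S$, the triangle inequality gives the claim.

For (ii), the adjoint $A^*$ is the composition of the maps
$U/(i+1):\cF_i\to\cF_{i+1}$, for $k\le i<\ell$. On a nonzero space $W_{i,j}$,
this map multiplies squared norms by
\[
\frac{\mu_{i,j}\binom ni}{(i+1)^2\binom n{i+1}}
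=\frac{i+1-j}{i+1}\cdot\frac{n-i-j}{n-i}\le1-\frac jn .
\]
Hence, the squared operator norm of $A^*(I-\Pi)$ is at most
$e^{-(d+1)(\ell-k)/n}$, and the same holds for its adjoint.

For (iii), a nonzero $W_{k,j}$ has $\mu_{k,j}\ge0$, so $j\le\min\{k,n-k\}$. In
this range, $\mu_{k,j}$ is strictly decreasing in $j$. By Lagrange
interpolation, $\Pi$ is therefore an explicit polynomial of degree at most $n$
in $U^\top U$. This operator preserves the space of functions that depend only
on $|S\cap y|$, on which it acts as an explicit tridiagonal matrix of order at
most $n+1$. That space contains $h$.
\end{proof}

We now set the parameters. Fix $\beta\in(0,\kappa)$ so small that
$\sum_{j\le\beta n}\binom nj\le e^{\xi n/4}$. Then, fix $s>0$ so small that
\begin{equation}\label{eq:s}
\kappa+s<q,\qquad D-\phi(\kappa+s)\le\frac{\beta s}{10},\qquad
\beta s\le\frac\xi4,\qquad 2s\ln\frac1c<\eps D.
\end{equation}
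The second condition can be met because $\phi(\kappa)=D$ and
$\phi'(\kappa)=0$. We put
\begin{gather*}
k:=\lceil\kappa n\rceil,\qquad \ell:=k+\lceil sn\rceil,\qquad
d:=\lfloor\beta n\rfloor,\\
\tau:=e^{\beta sn/10},\qquad M:=\big\lceil e^{\xi n/2}c^{-sn}\big\rceil,\qquad
\sigma:=(K-1)/4.
\end{gather*}
Let $Y$ be obtained by applying Lemma~\ref{lem:round} to a tail sample. For
$y,S\subseteq[n]$, define
\[
h^y(S):=\alpha c^{-|S|}\,\mathbf 1[S\subseteq y]
\qquad\text{and}\qquad R(S):=\IE[h^Y(S)].
\]
By Lemma~\ref{lem:round} and $\IP(X\ge qn)\ge\alpha$, we have
$R(S)\le f(S)/c^{|S|}$. We call $S$ \emph{good} if $R(S)\ge1+\sigma$. A good
set of size at most $\ell$ has margin at least
$\sigma c^\ell=\Omega(\alpha^\gamma c^{sn})$, which exceeds
$\alpha^{\gamma+\eps}$ by~\eqref{eq:s}.

A subscript $j$ will denote the restriction of a function to the $j$-sets. The
mean of $h^y_j$ is $a_j(|y|)$, where $a_j(m):=\alpha\rho_j(m)/c^j$. For
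$|m-qn|\le1$, Lemma~\ref{lem:rho}(i) and \eqref{eq:s} give
\begin{equation}\label{eq:a}
a_k(m)=O(1),\qquad a_\ell(m)=O(1),\qquad a_k(m)/a_\ell(m)=O(\tau).
\end{equation}
Since $a_k$ is convex on $[k-1,\infty)$, Jensen's inequality and
Lemma~\ref{lem:rho}(ii) yield
\begin{equation}\label{eq:mean}
\|R_k\|_1=\IE\big[a_k(|Y|)\big]\ge a_k(qn)\ge K=1+4\sigma .
\end{equation}

The algorithm has three steps.
\begin{enumerate}
\item From $2M$ tail samples, obtain independent copies
$Y_1,\dots,Y_M,Y'_1,\dots,Y'_M$ of $Y$. They define the estimates
$\widehat R:=\frac1M\sum_ih^{Y_i}$ and $\widehat R':=\frac1M\sum_jh^{Y'_j}$.
Compute
\[
Q:=\big\langle\widehat R_\ell,\widehat R'_\ell\big\rangle
=\frac{\alpha^2c^{-2\ell}}{M^2\binom n\ell}
\sum_{i,j=1}^M\binom{|Y_i\cap Y'_j|}{\ell}.
\]
\item If $Q\ge\tau$, choose a pair $(i,j)$ with probability proportional to its
term in this sum, and output a uniform $\ell$-subset of $Y_i\cap Y'_j$.
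\item If $Q<\tau$, draw $\lceil\tau^4\rceil$ independent uniform $k$-sets, and
output one of them on which $\Pi\widehat R_k$ is largest.
\end{enumerate}

The first lemma shows that Step~2 is safe for every distribution.

\begin{lemma}\label{lem:safe}
The probability that $Q\ge\tau$ and the output is not good is $O(1/\tau)$.
\end{lemma}

\begin{proof}
Given the sets from Step~1 with $Q\ge\tau$, an $\ell$-set $S$ is output with
probability $\widehat R(S)\widehat R'(S)/\big(\binom n\ell Q\big)$. The two
estimates are independent, nonnegative, and unbiased. Thus, the probability
that $Q\ge\tau$ and that $S$ is output is at most
$R(S)^2/\big(\binom n\ell\tau\big)$. The sum over all $\ell$-sets that are not
good is at most $(1+\sigma)^2/\tau$.
\end{proof}

Next, we show that $M$ samples on each side are enough to notice a large second
moment.

\begin{lemma}\label{lem:large}
If $\|R_\ell\|^2\ge2\tau$, then $\IP(Q<\tau)=O(\tau^{-1/2})$.
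\end{lemma}

\begin{proof}
By \eqref{eq:a}, we always have
$\|h^Y_\ell\|^2=\alpha c^{-\ell}a_\ell(|Y|)=O(e^{\xi n}c^{-sn})$, which is at
most $M^2$ for large $n$. Hence, the variables
$\Gamma_{ij}:=\langle h^{Y_i}_\ell,h^{Y'_j}_\ell\rangle$ lie in $[0,M^2]$. They
have expectation $\|R_\ell\|^2$, so $\IE[\Gamma_{11}^2]\le M^2\|R_\ell\|^2$.
For two variables that share one index, we get
\begin{align*}
\IE[\Gamma_{11}\Gamma_{12}]
&=\IE\big[\langle h^Y_\ell,R_\ell\rangle^2\big]
=\big\langle\IE[h^Y_\ell\otimes h^Y_\ell],\,R_\ell\otimes R_\ell\big\rangle
&&\text{(independence)}\\
&\le\big\|\IE[h^Y_\ell\otimes h^Y_\ell]\big\|\cdot\|R_\ell\|^2
&&\text{(Cauchy-Schwarz)}\\
&=\IE[\Gamma_{11}^2]^{1/2}\,\|R_\ell\|^2\le M\|R_\ell\|^3
&&\text{(expanding the norm).}
\end{align*}
Now, $Q$ is the average of the $\Gamma_{ij}$, and $\Gamma_{ij}$ and
$\Gamma_{i'j'}$ are independent if $i\ne i'$ and $j\ne j'$. Therefore,
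\[
\operatorname{Var}[Q]\le\frac{\IE[\Gamma_{11}^2]}{M^2}
+\frac{2\,\IE[\Gamma_{11}\Gamma_{12}]}{M}
\le\|R_\ell\|^2+2\|R_\ell\|^3\le3\|R_\ell\|^3 .
\]
By Chebyshev's inequality,
$\IP(Q<\tau)\le\IP(Q<\|R_\ell\|^2/2)\le12/\|R_\ell\|=O(\tau^{-1/2})$.
\end{proof}

It remains to treat a small second moment.

\begin{lemma}\label{lem:smooth}
If $\|R_\ell\|^2<2\tau$, then the probability that $Q<\tau$ and the output is
not good is $O(\tau^{-3})$.
\end{lemma}

\begin{proof}
To avoid conditioning, we imagine that Step~3 is carried out regardless of $Q$.
Let $y$ be a possible value of $Y$. The function $Ah^y_\ell$ is constant on the
$k$-subsets of $y$ and vanishes elsewhere, so it is a multiple of $h^y_k$.
Comparing means, we find that
\[
R_k=AG,\qquad\text{where}\quad
G:=\IE\bigg[\frac{a_k(|Y|)}{a_\ell(|Y|)}\,h^Y_\ell\bigg].
\]
By \eqref{eq:a}, we have $0\le G\le O(\tau)R_\ell$ pointwise. Thus,
$\|R_k\|^2\le\|G\|^2=O(\tau^3)$. Furthermore,
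\begin{align*}
\IE\big[\|\Pi\widehat R_k-R_k\|^2\big]
&=\IE\big[\|\Pi(\widehat R_k-R_k)\|^2\big]+\|(I-\Pi)AG\|^2
&&\text{(orthogonality)}\\
&\le\IE\big[\|\Pi h^Y_k\|^2\big]/M+e^{-\beta sn}\|G\|^2
&&\text{(independence, Lemma~\ref{lem:slice}(ii))}\\
&\le O(e^{-\xi n/4})+O(\tau^{-7})
&&\text{(Lemma~\ref{lem:slice}(i), \eqref{eq:a})}\\
&=O(\tau^{-7})
&&\text{(by \eqref{eq:s}).}
\end{align*}
The candidates in Step~3 are uniform and independent of $\widehat R$. By
Markov's inequality and a union bound, with probability $1-O(\tau^{-3})$, the
functions $\Pi\widehat R_k$ and $R_k$ differ by at most $\sigma$ on every
candidate.

Let $\pi$ be the fraction of $k$-sets with $R(S)\ge1+3\sigma$. By
\eqref{eq:mean} and the Cauchy-Schwarz inequality,
$1+4\sigma\le1+3\sigma+\|R_k\|\sqrt\pi$, so $\pi=\Omega(\tau^{-3})$. Hence,
with probability $1-e^{-\Omega(\tau)}$, some candidate has
$R(S)\ge1+3\sigma$. If both events occur, the selected candidate has an
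estimate of at least $1+2\sigma$, and so it is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:safe}, \ref{lem:large}, and~\ref{lem:smooth}, the output is
good with probability $1-O(\tau^{-1/2})=1-e^{-\Omega(n)}$. We abort if the
first $\lceil4M/\alpha\rceil$ samples contain fewer than $2M$ tail samples. By
Chernoff's bound, this adds at most $e^{-M/2}$ to the error probability. Since
$\lceil\tau^4\rceil\le M$, Lemma~\ref{lem:slice}(iii) shows that the running
time is $(M/\alpha+M^2)\,\mathrm{poly}(n)$. Finally, $\xi=(\gamma-1)D$ gives
\[
M/\alpha=O\big(\alpha^{-(1+\gamma)/2}c^{-sn}\big)
\qquad\text{and}\qquad
M^2=O\big(\alpha^{-(\gamma-1)}c^{-2sn}\big),
\]
and the stated bounds follow from the last condition in~\eqref{eq:s}.
\end{proof}

\section{Algorithmic Implications}

We return to the task of \citet[Theorem~4.1]{ik2010} and
\citet[Theorem~3.1]{ms2019}, which asks for success probability $1-o(1)$.

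\begin{theorem}\label{thm:main}
Fix $0<c<q<1$, and let $\alpha=\alpha(n)\to0$ satisfy $\liminf\alpha/B>1$. The
number of samples that is necessary and sufficient to find a witness with
probability $1-o(1)$, for every $\alpha$-deviating distribution, is
\[
\alpha^{-1+o(1)}\quad\text{if }\alpha/B\to\infty,
\qquad\text{and}\qquad
\alpha^{-(1+\gamma)/2+o(1)}\quad\text{if }\alpha/B=O(1).
\]
The lower bounds hold for Boolean variables. The upper bounds hold for
$[0,1]$-valued variables and yield a margin of at least $\alpha^{1/(ct)}$.
\end{theorem}

\begin{proof}
First, let $\alpha/B\to\infty$. We apply Theorem~\ref{thm:one} with
$\delta:=\max\{B/\alpha,\alpha\}=o(1)$, and we abort after
$\lceil\alpha^{-1}\ln(1/\alpha)\rceil$ samples. With probability at least
$1-2\delta-\alpha$, we obtain a margin of at least
$(\alpha\delta)^{1/(2ct)}\ge\alpha^{1/(ct)}$. For the lower bound, let $Z$ be
a hidden uniform $\lceil qn\rceil$-set, and let each sample be $Z$ with
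probability $\alpha$ and $\emptyset$ otherwise. Every witness is a nonempty
subset of $Z$. An algorithm with at most $1/(2\alpha)$ samples sees only empty
sets with probability at least $1/2$. In this case, its output is independent
of $Z$, and it is a witness with probability at most $q+1/n$.

Second, let $\alpha/B=O(1)$. The lower bound is Theorem~\ref{thm:lower}. For
the upper bound, we apply Theorem~\ref{thm:upper} with a fixed
$K\in(1,\liminf\alpha/B)$, and we let $\eps$ tend to zero slowly. The claim
about the margin follows from $\gamma\le1/(2ct)$, which holds since $D\ge2t^2$
and $\ln(1/c)\le(1-c)/c$.
\end{proof}

For comparison, the earlier algorithm guarantees the smaller margin
$\Omega(\alpha^{4/(ct)})$. For fixed $c$ and $t\to0$, we have
$(1+\gamma)/2\sim c\ln(1/c)/t$. Thus, an exponent of order $1/t$ is unavoidable
under the hypothesis of Impagliazzo and Kabanets, which asks that the Chernoff
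bound be violated by a factor of two. If this factor is replaced by any
function that tends to infinity, the exponent drops to one.

\end{document}
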